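\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\lo}[1]{\underline{#1}}

\title{Anticipation in Pseudo-Panel Event Studies:\\
Sharp Lower Bounds for Recovering the Pre-Birth Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-panel event studies assume that outcomes do not respond to a birth before it occurs. This paper determines the cost of relaxing that assumption. If effects are common across matching cells and fertility varies enough between them, repeated cross-sections identify $L$ years of anticipation. For binary outcomes and known logit birth hazards with a bounded index, I derive the exact asymptotic minimax error over all estimators and sampling designs. It is exponential in $L$ for every baseline hazard. With annual hazards between 5\% and 20\% and $L=5$, the asymptotic variance is multiplied by $1.5\times10^4$ for the treatment effect and by $1.2\times10^{13}$ for the jump at birth. With monotone anticipation of unrestricted length and a constant baseline, I find the exact minimax rate for the jump, which is about $n^{-0.035}$ at these hazards. A finite-sample lower bound covers arbitrary fertility schedules with a positive share of never-parents.
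\end{abstract}

\section{Introduction}

An event study of childbirth shows both how much mothers' employment falls and when it starts to fall. Kleven (2025) and Kleven, Landais and Leite-Mariante (2025) carry out such studies without a panel, letting matched childless respondents stand in for parents in the years before birth. Kim (2026) provides the econometric foundations of this design. Both of Kim's identification results assume no anticipation, and the accompanying validation exercise gives reason to examine that assumption. In a Korean panel, women's employment falls by 24\% in the year before the first birth. The pseudo-panel built from the same survey shows no such fall, and Kim cautions that flat pre-birth coefficients are compatible with anticipation. This leaves open whether a better estimator could recover the pre-birth path from cross-sections.

This paper shows how far the no-anticipation assumption can be relaxed. It can be dropped for identification, because the childless in each matching cell are a mixture of future first-birth cohorts and later waves reveal the mixing weights. If effects are common across cells, differences in these weights can identify the path. Precision is the obstacle. I prove three lower bounds that apply to every estimator, and I give conditions under which each is attained.

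The first bound allows $L$ years of anticipation. Outcomes are binary, and births follow a known logit hazard with a bounded individual index and an arbitrary baseline. Let $\lo h_j$ and $\bar h_j$ be the lowest and highest hazards $j$ years after the survey. With $n$ respondents, the smallest worst-case root mean squared error (RMSE) for the treatment effect at birth is asymptotic to
\[
\frac{P+P^{-1}}{2\sqrt n},\qquad
P=\prod_{j=1}^L\frac{\sqrt{\bar h_j}+\sqrt{\lo h_j}}{\sqrt{\bar h_j}-\sqrt{\lo h_j}}.
\]
A similar formula holds for the jump between the last pre-birth year and the birth year. If future birth dates were recorded, an RMSE of $1/\sqrt n$ would be attainable for every $L$. The exponential factor is therefore the price of not observing them.

The second bound concerns long anticipation windows. One might hope that a bounded, monotone path would be easy to estimate. In the same model with a constant baseline, the minimax RMSE for the jump over such paths is of exact order $n^{-\gamma/2}(\log n)^{-(1-\gamma)/2}$, where $\gamma$ is an explicit function of the range of hazards. If annual hazards never exceed 20\%, then $\gamma/2<1/28$. The lower bound extends to every baseline with the same peak, however irregular, provided that the window is long enough.

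The third bound drops the logit model and lets the researcher pool ages under a common event-time profile, as the pseudo-panel regression does. It holds at every sample size and can be computed from the distribution of first-birth dates. Suppose that age at first birth is normal with a standard deviation of 4.5 years and that a tenth of the population remains childless. Without shape restrictions on the path, a million respondents per wave leave a worst-case RMSE above four percentage points, whatever the number of waves.

Earlier work on anticipation observes treatment dates before treatment occurs (Malani and Reif, 2015; Callaway and Sant'Anna, 2021; Fenaroli, 2026). Replacing an unobserved regressor by its conditional mean from another sample is a familiar device (Angrist and Krueger, 1992; Moffitt, 1993), and Botosaru and Gutierrez (2018) use it for difference-in-differences when treatment status is missing in one period. My identification argument is of this kind. The lower bounds draw on three other literatures. The first uses the extrapolation designs of Hoel and Levine (1964) and Kiefer and Wolfowitz (1965), with the classical rational Chebyshev functions described by Borwein, Erd\'elyi and Zhang (1994). The second builds on the known role of harmonic measure in analytic continuation (Trefethen, 2020; Grabovsky and Hovsepyan, 2021) and on the use of generating functions for minimax bounds by Polyanskiy, Suresh and Wu (2017). The third combines the Kolmogorov--Szeg\H{o} formula (Grenander and Szeg\H{o}, 1958) with the optimal-recovery argument of Donoho (1994). To my knowledge, these are the first lower bounds for anticipation in pseudo-panels. Beyond the reduction to extrapolation, the main technical steps are the comparison across baselines and the exact logarithmic factor for monotone paths.

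Section~\ref{sec:framework} introduces the model and proves identification. Section~\ref{sec:estimation} gives the first two bounds, and Section~\ref{sec:extension} gives the third. Section~\ref{sec:conclusion} discusses implications for practice. The Appendix contains the proofs.

\section{Framework and Identification}\label{sec:framework}

I use the notation of Kim (2026). The year of first birth is $F$, with $F=\infty$ for never-parents. The potential outcome in year $t$ is $Y_t(f)$, the realized outcome is $Y_t=Y_t(F)$, and $X$ is a discrete vector of fixed matching variables. A survey in year $t$ records $X$ and $Y_t$, and it records $F$ only if $F\le t$. Until Section~\ref{sec:extension}, I fix a gender, the respondents' own year of birth and a survey year $t$. Effects may differ freely across these.

\begin{assumption}[Comparability]\label{as:comp}
For every cell $x$ and cohort $f$, including $f=\infty$, $\E[Y_t(\infty)\mid F=f,X=x]=\mu_x$.
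\end{assumption}

\begin{assumption}[Limited Anticipation]\label{as:ant}
For every $x$ and finite $f$,
\[
\E[Y_t(f)-Y_t(\infty)\mid F=f,X=x]=\delta(t-f),
\]
and $\delta(-k)=0$ for $k>L$, where $L\le\infty$.
\end{assumption}

Assumption~\ref{as:comp} follows from Kim's conditional independence and conditional parallel trends assumptions. Assumption~\ref{as:ant} with $L=0$ implies no anticipation. It also requires effects to be common across cells. Some restriction of this kind is needed, because anticipation effects that vary freely with $x$ cannot be separated from $\mu_x$. The restriction only strengthens the lower bounds.

Let $d_k=\delta(-k)-\delta(-k-1)$ for $k\ge0$. The two targets are the effect at birth and the jump at birth:
\[
\ATT=\delta(0),\qquad J=\delta(0)-\delta(-1)=d_0.
\]
They coincide when $L=0$. A path is \emph{monotone} if $d_k\le0$ for all $k$ and $\delta(-k)\to0$ as $k\to\infty$. Kim's nonparametric estimator averages sample versions of the parent--donor gaps
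\[
\Delta_x=\E[Y_t\mid F=t,X=x]-\E[Y_t\mid F>t,X=x].
\]
What these gaps reveal depends on how fertility varies across cells. I use the logit form of Kim's simulations, with a bounded index and an unrestricted baseline.

\begin{assumption}[Logit Hazards]\label{as:logit}
Each person who is childless at $t$ has an index $r\in[\lo r,\bar r]$, where $0<\lo r<\bar r<\infty$. There are constants $c_j>0$ such that
\[
\Pr(F=t+j\mid F\ge t+j,X,r)=h_j(r):=\frac{c_jr}{1+c_jr},\qquad 1\le j\le L.
\]
\end{assumption}

The index may be a function of $X$, or it may vary within cells and be unobserved. Write $\lo h_j=h_j(\lo r)$, $\bar h_j=h_j(\bar r)$ and $S_k(r)=\prod_{j\le k}(1+c_jr)^{-1}$, with $S_0=1$.

\begin{theorem}[Identification with Anticipation]\label{thm:id}
Let Assumptions~\ref{as:comp} and~\ref{as:ant} hold, and let $L$ be finite or the path be monotone. Then
\begin{equation}\label{eq:gap}
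\Delta_x=\sum_{k=0}^L d_k\Pr(F>t+k\mid F>t,X=x).
\end{equation}
If $L<\infty$ and the matrix of these probabilities has rank $L+1$, the cross-sections of years $t$ and $t+L$ identify $\delta(0),\ldots,\delta(-L)$. Under Assumption~\ref{as:logit} with $r$ a function of $X$, the rank condition holds if and only if $r$ takes at least $L+1$ values.
\end{theorem}

\begin{remark}[The base period]
In a panel, an earlier base period protects against anticipation. In a pseudo-panel it need not. Suppose that everyone has the same constant hazard $h$, the path is the same in all years, and untreated means are additive in age and year. Every donor mean is then shifted by $\bar\delta=\sum_{k\ge1}h(1-h)^{k-1}\delta(-k)$. The population pseudo-panel regression returns zero before birth and $\delta(\tau)-\bar\delta$ at event time $\tau\ge0$, for every choice of base period.
\end{remark}

\section{Limits to Estimation}\label{sec:estimation}

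From now on the outcome is binary, as employment is. A \emph{design} specifies finitely many cells, the distribution of $r$ among the childless in each, and the numbers of parents of each cohort and of childless people to be sampled from each. There are at most $n$ respondents, and their outcomes are independent. The estimator knows the design and the hazards. For a target $\theta$, define
\[
R_n(\theta)=\inf_{\text{design}}\ \inf_{\hat\theta}\ \sup_{\mu,\delta}\ \big\{\E(\hat\theta-\theta)^2\big\}^{1/2}.
\]
The supremum is over all parameters that satisfy Assumptions~\ref{as:comp} and~\ref{as:ant} and keep every $\mu_x$ and $\mu_x+\delta(\tau)$ in $[0,1]$. Let $R_n^{\mon}(\theta)\le R_n(\theta)$ be the same quantity for monotone paths.

The infimum over designs lets the researcher choose the best matching variables, including the index itself. A lower bound on $R_n$ therefore applies to every actual survey. Estimating the hazards cannot reduce it. Outcomes from other years cannot reduce it either, because their means are unrestricted.

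\subsection{A Fixed Anticipation Window}

In a cell with index $r$, equation~\eqref{eq:gap} reads $\Delta(r)=\sum_kd_kS_k(r)$. Hence
\begin{equation}\label{eq:ends}
\ATT=\Delta(0),\qquad J=\Delta(\infty).
\end{equation}
The ATT is the gap in a hypothetical cell whose donors have no children within the window. The jump is the gap in one whose donors all give birth next year. Both must be extrapolated from $[\lo r,\bar r]$. Define
\[
P_{\ATT}=\prod_{j=1}^L\frac{\sqrt{\bar h_j}+\sqrt{\lo h_j}}{\sqrt{\bar h_j}-\sqrt{\lo h_j}},\qquad
P_J=\prod_{j=1}^L\frac{\sqrt{1-\lo h_j}+\sqrt{1-\bar h_j}}{\sqrt{1-\lo h_j}-\sqrt{1-\bar h_j}},
\]
and let $A_\theta=(P_\theta+P_\theta^{-1})/2$.

\begin{theorem}[Exact Cost of Anticipation]\label{thm:fixed}
Let Assumptions~\ref{as:comp}--\ref{as:logit} hold with $L<\infty$ and the hazards fixed. For $\theta\in\{\ATT,J\}$,
\[
\lim_{n\to\infty}\sqrt n\,R_n(\theta)=\lim_{n\to\infty}\sqrt n\,R_n^{\mon}(\theta)=A_\theta.
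\]
The limit is attained by a weighted sum of sample gaps from $L+1$ cells.
\end{theorem}

When $L=0$, $A_\theta=1$. An asymptotic RMSE of $1/\sqrt n$ is also attainable for any finite $L$ if future birth dates are recorded, since each target is then a difference between two group means. Thus $A_\theta^2$ is the factor by which the sample must grow to preserve that precision. Each factor in either product exceeds $(\sqrt{\bar r}+\sqrt{\lo r})/(\sqrt{\bar r}-\sqrt{\lo r})$, so the cost is exponential in $L$ for every baseline. Table~\ref{tab:cost} evaluates it for windows up to the five pre-birth years used by Kim.

\begin{table}[ht]
\centering
\caption{Asymptotic variance multiplier $A_\theta^2$}\label{tab:cost}
\smallskip
\begin{tabular}{lccccc}
\toprule
Years of anticipation $L$ & 1 & 2 & 3 & 4 & 5\\
\midrule
Effect at birth & 2.8 & 21 & 183 & $1.6\times10^3$ & $1.5\times10^4$\\
Jump at birth & 136 & $7.4\times10^4$ & $4.0\times10^7$ & $2.2\times10^{10}$ & $1.2\times10^{13}$\\
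\bottomrule
\end{tabular}

\smallskip
{\footnotesize\textit{Notes:} Computed from Theorem~\ref{thm:fixed} with $\lo h_j=0.05$ and $\bar h_j=0.20$ for all $j$.}
\end{table}

\begin{remark}[Base period $-2$]\label{rem:base}
Kim normalizes the coefficient at $-2$ to zero. The corresponding targets at event times $-1$ and $0$ are $d_1$ and $d_0+d_1$. With a constant baseline and $L\ge1$, the lower limit of $\sqrt n\,R_n^{\mon}$ is at least $LA_J$ for the first and $(L-1)A_J$ for the second (Appendix~\ref{app:fixed}).
\end{remark}

Because outcomes are bounded, the largest multipliers describe the error only in very large samples. The following example shows the difficulty at a finite sample size.

\begin{example}\label{ex:pair}
Let hazards be constant over time and between 5\% and 20\%, so that $S_k=q^k$ with $q\in[0.80,0.95]$. Consider two monotone paths with $L=3$:
\[
(d_0,d_1,d_2,d_3)=-\frac{(343,\,0,\,1344,\,0)}{5000}
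\quad\text{and}\quad
(d_0,d_1,d_2,d_3)=-\frac{(0,\,1176,\,0,\,512)}{5000}.
\]
Employment falls by about 34 percentage points in total under both. In the year before birth it does not change under the first and falls by 23.5 points under the second. The gaps differ by $|7-8q|^3/5000\le4.32\times10^{-5}$. Set parents' employment to $1/3$ in every cell under both paths. By inequality~\eqref{eq:kl} in the Appendix, the Kullback--Leibler divergence is below $5\times10^{-9}$ per respondent. With a million respondents, Pinsker's inequality bounds the total variation distance by $0.05$. No 5\% test of one path then has power above 10\% against the other.
\end{example}

\subsection{A Long Anticipation Window}

When the window is long, the researcher can accept some bias and rely on boundedness and monotonicity to control it. Suppose that $\bar c=\sup_{j\le L}c_j$ is finite. Let $\lo h$ and $\bar h$ be the hazards of $\lo r$ and $\bar r$ at the peak baseline $\bar c$. Put $a=\lo h/(2-\lo h)$ and $b=\bar h/(2-\bar h)$, and define
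\begin{equation}\label{eq:gamma}
\gamma=\int_1^\infty\frac{dy}{\sqrt{(y^2-a^2)(y^2-b^2)}}\bigg/\int_b^\infty\frac{dy}{\sqrt{(y^2-a^2)(y^2-b^2)}}\ \in(0,1).
\end{equation}

\begin{theorem}[Minimax Rate for Monotone Paths]\label{thm:long}
Let Assumptions~\ref{as:comp}--\ref{as:logit} hold, with $L$ possibly infinite or dependent on $n$. Let
\[
\varepsilon_n=n^{-\gamma/2}(\log n)^{-(1-\gamma)/2}.
\]
There are positive constants $C_1$, $C_2$ and $n_0$, depending only on $(\lo h,\bar h)$, such that for $n\ge n_0$:
\begin{enumerate}
\item[\textup{(a)}] If $S_{k_0}(\lo r)\le n^{-1/2}$ for some finite $k_0\le L$, then $R_n^{\mon}(J)\ge C_1\varepsilon_n$.
\item[\textup{(b)}] If $c_j=\bar c$ for all $j$, then $R_n^{\mon}(J)\le C_2\varepsilon_n$.
\end{enumerate}
Moreover, $\gamma\le(2/\pi)\arcsin\{\bar h/(2-\bar h)\}$.
\end{theorem}

The condition in (a) holds for every $n$ if $L=\infty$ and $\sum_jc_j=\infty$. With a constant baseline, it holds once $L$ exceeds a fixed multiple of $\log n$, and $\varepsilon_n$ is then the exact rate. Such windows are an idealization, since fertile life is short. The theorem describes how much monotonicity achieves when the length of the window is not used. For hazards between 5\% and 20\%, $\gamma/2\approx0.035$. Ignoring the logarithm, halving the error requires a sample about $4\times10^8$ times as large.

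Part (a) also shows that an irregular baseline cannot improve on the rate of a constant one with the same peak. The two paths in its proof have the same ATT and the same untreated means. The bound therefore holds even if both are known, and it is unaffected by adding never-parents to the cells.

\section{Extension: Pooling across Ages}\label{sec:extension}

The pseudo-panel regression imposes one event-time profile on all ages and years. With a constant baseline, each age--year--covariate combination is just another cell of Section~\ref{sec:estimation}, and the results apply with $n$ equal to the pooled sample size. When fertility varies with age, pooling supplies additional variation. I now bound its value without a hazard model.

Let $X$ include year of birth and take finitely many values. Suppose that
\begin{equation}\label{eq:pooled}
\E[Y_t\mid F=f,X=x]=\mu_{x,t}+\delta(t-f),\qquad \delta(-\infty)=0,\qquad \sum_{k\ge1}\delta(-k)^2\le1.
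\end{equation}
In each survey year, an independent random sample of $n_x$ people is drawn from group $x$. The estimator is told the distribution of $F$ given $X$, the untreated means and all effects from birth onward. Let $R^{\mathrm{pool}}(\theta)$ be the minimax RMSE over binary-outcome populations that satisfy \eqref{eq:pooled} and have this fertility distribution. Define
\[
W(\omega)=\sum_xn_x\Big|\sum_{f\in\mathbb Z}\Pr(F=f\mid X=x)e^{if\omega}\Big|^2,\qquad
G(\lambda)=\exp\Big\{-\frac1{4\pi}\int_{-\pi}^{\pi}\log(1+\lambda W)\,d\omega\Big\}.
\]

\begin{theorem}[Arbitrary Fertility Schedules]\label{thm:pool}
Suppose that $\Pr(F=\infty\mid X=x)\ge\kappa>0$ for all $x$. For any set of survey years and any base period $-k$ with $k\ge1$,
\[
R^{\mathrm{pool}}\big(\delta(0)-\delta(-k)\big)\ge\tfrac14G(1/\kappa).
\]
If every year $t\in\mathbb Z$ is surveyed, then $R^{\mathrm{pool}}(J)\le G(1)\le\kappa^{-1/2}G(1/\kappa)$.
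\end{theorem}

The ratio of the two bounds depends only on $\kappa$. Unlike the earlier results, this theorem does not impose monotonicity. It shows that precision is governed by the average of $\log(1+W)$ across frequencies, and a smooth fertility schedule contributes almost nothing at most frequencies.

For example, let first-birth dates among eventual parents in each group be normal with standard deviation $\sigma\ge1$, rounded to whole years. With $N=\sum_xn_x$ respondents per wave and $\ell=\log(4N/\kappa)$, Appendix~\ref{app:pool} shows that
\begin{equation}\label{eq:normal}
R^{\mathrm{pool}}\big(\delta(0)-\delta(-k)\big)\ge\frac14\exp\Big\{-\frac{\ell^{3/2}+3\ell^{-1/2}}{3\pi\sigma}\Big\}.
\end{equation}
For $\sigma=4.5$ and $\kappa=0.1$, this exceeds 4.3 percentage points at $N=10^6$ and 1.4 points at $N=10^9$. With future birth dates recorded, two groups of 275 respondents give an RMSE below 4.3 points.

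\section{Conclusion}\label{sec:conclusion}

Repeated cross-sections can identify anticipation, but under the fertility processes studied here they carry very little information about its timing. The cost depends on the question. Protecting the treatment effect against a single year of anticipation is affordable when hazards differ substantially across cells: the multiplier in Table~\ref{tab:cost} is below three. Separating the jump at birth from a decline over the preceding years is far more expensive, and no change of estimator removes that cost.

The bounds also indicate which data would help. Questions on current pregnancy create cells with hazards near zero and one, which brings the first factor of $P_J$ close to one. Under a common event-time profile, abrupt changes in births from one year to the next raise $W$ at high frequencies. Links to later birth records remove the problem altogether. The exact finite-sample risk for windows between those of Theorems~\ref{thm:fixed} and~\ref{thm:long} remains open.

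\section*{References}
\begingroup\small\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\hspace*{-1.5em}Akhiezer, N. I. (1990). \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society.

Angrist, J. D. and A. B. Krueger (1992). The effect of age at school entry on educational attainment: An application of instrumental variables with moments from two samples. \emph{Journal of the American Statistical Association} 87, 328--336.

Borwein, P., T. Erd\'elyi and J. Zhang (1994). Chebyshev polynomials and Markov--Bernstein type inequalities for rational spaces. \emph{Journal of the London Mathematical Society} 50, 501--519.

Botosaru, I. and F. H. Gutierrez (2018). Difference-in-differences when the treatment status is observed in only one period. \emph{Journal of Applied Econometrics} 33, 73--90.

Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. \emph{Journal of Econometrics} 225, 200--230.

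Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

Fenaroli, G. (2026). A joint analysis of sensitivity to anticipation and parallel trends violations. arXiv:2603.00868.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Grabovsky, Y. and N. Hovsepyan (2021). Optimal error estimates for analytic continuation in the upper half-plane. \emph{Communications on Pure and Applied Mathematics} 74, 140--171.

Grenander, U. and G. Szeg\H{o} (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.

Hoel, P. G. and A. Levine (1964). Optimal spacing and weighting in polynomial prediction. \emph{Annals of Mathematical Statistics} 35, 1553--1560.

Kiefer, J. and J. Wolfowitz (1965). On a theorem of Hoel and Levine on extrapolation designs. \emph{Annals of Mathematical Statistics} 36, 1627--1655.

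Kim, D. (2026). Pseudo-panel event studies: Econometric foundations for credible applications. arXiv:2610.16754.

Kleven, H. (2025). The geography of child penalties and gender norms: A pseudo-event study approach. NBER Working Paper 30176, revised.

Kleven, H., C. Landais and G. Leite-Mariante (2025). The child penalty atlas. \emph{Review of Economic Studies} 92.

Malani, A. and J. Reif (2015). Interpreting pre-trends as anticipation: Impact on estimated treatment effects from tort reform. \emph{Journal of Public Economics} 124, 1--17.

Moffitt, R. (1993). Identification and estimation of dynamic models with a time series of repeated cross-sections. \emph{Journal of Econometrics} 59, 99--123.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. \emph{Proceedings of the Conference on Learning Theory}.

Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

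Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics} 60, 901--915.\par
\endgroup

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Appendix}\end{center}

\section{Technical Proofs}

I use two standard inequalities. Suppose that two data distributions have densities $p$ and $p'$ and targets $\theta$ and $\theta'$. Under equal prior probabilities, the Bayes mean squared error is $\frac14(\theta-\theta')^2\int2pp'/(p+p')$. By the Cauchy--Schwarz and Jensen inequalities, it is at least
\begin{equation}\label{eq:two}
\tfrac14(\theta-\theta')^2\Big(\int\sqrt{pp'}\Big)^2\ \ge\ \tfrac14(\theta-\theta')^2e^{-\mathrm{KL}(p,p')}.
\end{equation}
For Bernoulli distributions with means $u,u'\in[1/4,3/4]$,
\begin{equation}\label{eq:kl}
\mathrm{KL}=\int_{u'}^u\frac{u-y}{y(1-y)}\,dy\le\tfrac83(u-u')^2.
\end{equation}
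In every lower bound I set $\delta(\tau)=\delta(0)$ for $\tau>0$, so that all parents in a cell have the same mean. The priors do not depend on cell counts. The bounds therefore also hold when the counts are random.

\subsection{Proof of Theorem~\ref{thm:id} (Identification with Anticipation)}

\begin{proof}
Put $\delta(-\infty)=0$. Parents observed at birth have mean $\mu_x+\delta(0)$. The childless have mean $\mu_x+\E[\delta(t-F)\mid F>t,X=x]$. For $F>t$, including $F=\infty$,
\[
\delta(0)-\delta(t-F)=\sum_{k\ge0}d_k\mathbf 1\{F>t+k\}.
\]
Since $\sum_k|d_k|<\infty$, taking expectations gives \eqref{eq:gap}. Wave $t$ identifies the left side and wave $t+L$ identifies the probabilities. Under the rank condition, the $d_k$ are identified, and so is $\delta(-j)=\sum_{k\ge j}d_k$.

Let $D(r)=\prod_{j\le L}(1+c_jr)$. The function $DS_k$ is a polynomial of degree exactly $L-k$. Hence
\begin{equation}\label{eq:span}
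\operatorname{span}\{S_0,\ldots,S_L\}=\{p/D:\ p\text{ a polynomial of degree at most }L\}.
\end{equation}
By polynomial interpolation, the rank of $[S_k(r_x)]_{x,k}$ is the smaller of $L+1$ and the number of distinct index values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed} (Exact Cost of Anticipation)}\label{app:fixed}

\begin{proof}
\emph{Step 1: An extremal gap function.} Define
\[
\xi_j(r)=\frac{2h_j(r)-\bar h_j-\lo h_j}{\bar h_j-\lo h_j},\qquad
Q(r)=\cos\Big(\sum_{j=1}^L\arccos\xi_j(r)\Big)\quad\text{for }r\in[\lo r,\bar r].
\]
On this interval $|Q|\le1$, and the sum of the angles falls continuously from $L\pi$ to $0$. There are therefore points $r_0<\cdots<r_L$ in the interval with $Q(r_i)=(-1)^{L-i}$.

Write $\xi_j=l_j(r)/(1+c_jr)$, where $l_j$ is affine. The identity $h_j(r)-h_j(r')=c_j(r-r')/\{(1+c_jr)(1+c_jr')\}$ gives
\[
\xi_j^2-1=\frac{\alpha_j^2y^2}{(1+c_jr)^2},\qquad y^2=(r-\lo r)(r-\bar r),
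\]
for constants $\alpha_j>0$. Expressing the cosine through exponentials,
\begin{equation}\label{eq:Q}
Q(r)=\frac{\prod_j\{l_j(r)+\alpha_jy\}+\prod_j\{l_j(r)-\alpha_jy\}}{2D(r)}.
\end{equation}
The numerator is even in $y$, so it is a polynomial in $r$ of degree at most $L$. By \eqref{eq:span}, $Q=\sum_{k=0}^LQ_kS_k$ for real coefficients $Q_k$.

Formula \eqref{eq:Q} extends $Q$ to $[0,\infty]$. Outside $[\lo r,\bar r]$, $y$ is real and the $\xi_j$ share one sign. Thus $|Q|=(\Pi+\Pi^{-1})/2$ there, with $\Pi=\prod_j\{|\xi_j|+(\xi_j^2-1)^{1/2}\}$. Substituting $h_j(0)=0$ and $h_j(\infty)=1$ gives
\begin{equation}\label{eq:Qends}
|Q(0)|=A_{\ATT},\qquad |Q(\infty)|=A_J.
\end{equation}

\emph{Step 2: Upper bound.} Let $r^*=0$ if $\theta=\ATT$ and $r^*=\infty$ if $\theta=J$. By \eqref{eq:ends}, \eqref{eq:span} and Lagrange interpolation,
\[
\theta=\sum_{i=0}^Lw_i\Delta(r_i),\qquad
w_i=\lim_{r\to r^*}\frac{D(r_i)}{D(r)}\prod_{i'\ne i}\frac{r-r_{i'}}{r_i-r_{i'}}.
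\]
The weights are nonzero and alternate in sign. Applying the same formula to $Q$ gives $\sum_i|w_i|=|Q(r^*)|=A_\theta$. Take cells with indices $r_0,\ldots,r_L$. From cell $i$, sample $\lfloor n|w_i|/(2A_\theta)\rfloor$ parents at birth and equally many childless people. The weighted sum of the sample gaps is unbiased. Its variance is at most
\[
\sum_i\frac{w_i^2}{2\lfloor n|w_i|/(2A_\theta)\rfloor}=\frac{A_\theta^2+o(1)}{n}.
\]

\emph{Step 3: Lower bound.} Fix any design and put $\eta=n^{-1/4}$. For $|u|\le\eta$, let $d_k=-\eta|Q_k|+uQ_k$. These paths are monotone. Define $\Delta_x$ by \eqref{eq:gap} and choose $\mu_x=\frac12+\frac12\Delta_x-\delta(0)$. All potential-outcome means are $\frac12+O(\eta)$, uniformly over designs, so the parameters are admissible for large $n$.

Parents have mean $\frac12+\frac12\Delta_x$ and the childless have mean $\frac12-\frac12\Delta_x$. Also $|\partial\Delta_x/\partial u|=|\E[Q(r)\mid F>t,X=x]|\le1$. The Fisher information about $u$ is therefore at most $\mathcal I=n\{1+O(\eta^2)\}$. Give $u$ the prior density $\eta^{-1}\cos^2\{\pi u/(2\eta)\}$, whose information is $\pi^2/\eta^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $u$ below by $(\mathcal I+\pi^2/\eta^2)^{-1}=\{1+o(1)\}/n$. Any target $\theta=\sum_k\lambda_kd_k$ is affine in $u$ with slope $\sum_k\lambda_kQ_k$. Hence
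\begin{equation}\label{eq:general}
\liminf_{n\to\infty}\sqrt n\,R_n^{\mon}(\theta)\ge\Big|\sum_k\lambda_kQ_k\Big|.
\end{equation}
For $\theta\in\{\ATT,J\}$, the right side is $A_\theta$ by \eqref{eq:Qends}.
\end{proof}

For Remark~\ref{rem:base}, let $\varrho_1,\ldots,\varrho_L>0$ be the zeros of $Q$ between the points $r_i$. Then $Q(r)=Q_0\prod_j(r-\varrho_j)/(r+1/c_j)$. Comparing coefficients of $1/r$ at infinity gives $Q_1=-Q_0c_1\sum_j(\varrho_j+1/c_j)$. With a constant baseline, $-Q_1/Q_0\ge L$. Both claims follow from \eqref{eq:general} and $|Q_0|=A_J$.

\subsection{Proof of Theorem~\ref{thm:long} (Minimax Rate for Monotone Paths)}

\begin{proof}
Constants implied by $\lesssim$ and $\asymp$ depend only on $(\lo h,\bar h)$. Let $\mathbb D$ be the unit disc and $K=[1-\bar h,1-\lo h]$. With a constant baseline, the gap in a cell with hazard $1-q$ is $\sum_kd_kq^k$. The problem is to recover the value of this power series at $0$ from its values on $K$.

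\emph{Step 1: An extremal function.} The map $\zeta(z)=(1-z)/(1+z)$ sends $\mathbb D$ to the right half-plane, $K$ to $[a,b]$ and $0$ to $1$. Let $Z$ be the denominator in \eqref{eq:gamma}, let $Z'=\int_a^b\{(y^2-a^2)(b^2-y^2)\}^{-1/2}dy$, and put $\rho=e^{-\pi Z/Z'}$. Following the classical construction for a slit domain (Akhiezer, 1990), define on $\mathbb D\setminus K$
\[
\Phi(z)=\exp\Big\{-\frac{\pi}{Z'}\int_{\zeta(z)}^\infty\frac{dy}{\sqrt{(y^2-a^2)(y^2-b^2)}}\Big\}.
\]
The root is analytic off $\pm[a,b]$ and asymptotic to $y^2$. The integral has period $\pm2iZ'$ around $[a,b]$, so $\Phi$ is single-valued. It extends analytically across the unit circle and satisfies $\Phi(\bar z)=\overline{\Phi(z)}$ and $\Phi(0)=\rho^\gamma$.

The root is real on the imaginary axis, so $|\Phi|=1$ on the unit circle. It is imaginary on $[a,b]$, so the boundary values on the two sides of $K$ are $\rho e^{\pm i\vartheta(q)}$, where
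\[
\vartheta(q)=\frac{\pi}{Z'}\int_{\zeta(q)}^b\frac{dy}{\sqrt{(y^2-a^2)(b^2-y^2)}}.
\]
This function increases from $0$ to $\pi$ on $K$, with $\vartheta'\gtrsim1$. By the maximum principle, $\rho<|\Phi|<1$ on $\mathbb D\setminus K$.

Let $m$ be the smallest positive integer with $\rho^m\le\sqrt{m/n}$. For large $n$,
\begin{equation}\label{eq:m}
m\asymp\log n,\qquad \rho^m\asymp\sqrt{m/n},\qquad \rho^{m\gamma}/\sqrt m\asymp\varepsilon_n.
\end{equation}
Put $\Psi=\Phi^m+(\rho^2/\Phi)^m$. On both sides of $K$ it equals $2\rho^m\cos(m\vartheta)$. It is therefore continuous across $K$ and, by Morera's theorem, analytic on a neighborhood of the closed disc. Its Taylor coefficients are real, and it has the following properties.
\begin{enumerate}
\item[(i)] $\rho^{m\gamma}\le\Psi(0)\le2\rho^{m\gamma}$, and $|\Psi|\le2\rho^m$ on $K$.
\item[(ii)] On the unit circle, $|\Psi|\le2$, $|\Psi'|\lesssim m$ and $|1/\Psi-\Phi^{-m}|\lesssim\rho^{2m}$.
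\item[(iii)] Its zeros in the closed disc are the $m$ points $q_i\in K$ at which $\cos(m\vartheta)=0$, because $|\Phi|>\rho$ off $K$. At each of them, $|\Psi'(q_i)|\gtrsim m\rho^m$.
\end{enumerate}

\emph{Step 2: Comparison across baselines.} Let $p_j=c_j/\bar c$ for $j\le k_0$ and $p_j=1$ for $j>k_0$. Put $\tilde S_k(r)=\prod_{j\le k}(1+\bar cp_jr)^{-1}$, which equals $S_k(r)$ for $k\le k_0$. Consider independent trials with success probabilities $p_1,p_2,\ldots$, and let $T_l$ be the time of the $l$th success, with $T_0=0$. I claim that
\begin{equation}\label{eq:thin}
\E\,\tilde S_{T_l}(r)=q^l,\qquad\text{where }q=(1+\bar cr)^{-1}\in K.
\end{equation}
Let $y_j=(1-p_j)/(1+\bar cp_jr)$, so that $p_j/(1+\bar cp_jr)=q(1-y_j)$. Conditional on $T_l=i$, the mean of $\tilde S_{T_{l+1}}/\tilde S_{T_l}$ is
\[
\sum_{k>i}q(1-y_k)\prod_{i<j<k}y_j=q.
\]
The sum telescopes, and $y_j=0$ for $j>k_0$. Induction on $l$ proves \eqref{eq:thin}. Since $\tilde S_k$ decreases in $k$, it follows that for $r\in[\lo r,\bar r]$,
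\begin{equation}\label{eq:trunc}
\big|\E\,S_{\min(T_l,k_0)}(r)-q^l\big|\le S_{k_0}(r)\le n^{-1/2}.
\end{equation}

\emph{Step 3: Lower bound.} Write $(1-z)\Psi(z)=\sum_le_lz^l$. By (ii) and Parseval's identity, $\sum_le_l^2\lesssim1$ and $\sum_ll^2e_l^2\lesssim m^2$. Applying the Cauchy--Schwarz inequality separately to $l\le m$ and $l>m$ gives $\sum_l|e_l|\le B\sqrt m$ for a constant $B\ge1$. Define
\[
v_k=\frac1{B\sqrt m}\sum_le_l\Pr\{\min(T_l,k_0)=k\},\qquad 0\le k\le k_0.
\]
Then $\sum_k|v_k|\le1$ and $\sum_kv_k=0$. By (i) and \eqref{eq:m}, $v_0=\Psi(0)/(B\sqrt m)\asymp\varepsilon_n$. By (i) and \eqref{eq:trunc},
\[
\Big|\sum_kv_kS_k(r)\Big|\le\frac{2\rho^m}{\sqrt m}+n^{-1/2}\le3n^{-1/2}\qquad\text{for }r\in[\lo r,\bar r].
\]
Take the two monotone paths $d_k^\pm=-\max(\pm v_k,0)/12$. They have the same $\delta(0)$, and their jumps differ by $v_0/12$. Set $\mu_x=\frac12-\delta(0)$ under both. Parents then have mean $\frac12$. The means of the childless lie in $[\frac12,\frac34]$ and differ between the paths by at most $n^{-1/2}/4$. By \eqref{eq:kl}, the total divergence is at most $1/6$ in every design. Inequality \eqref{eq:two} proves (a).

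\emph{Step 4: An oscillatory integral.} Write $\Phi(e^{i\omega})=e^{i\phi(\omega)}$. The function $\phi''$ is periodic, odd and real analytic. It is not identically zero, since otherwise $\Phi$ would be a unimodular multiple of an integer power of $z$, contradicting $0<\Phi(0)<1$. It thus has finitely many zeros $\omega_s$ modulo $2\pi$, with finite multiplicities $o_s$. The polynomial $\chi(z)=\prod_s(1-ze^{-i\omega_s})^{o_s}$ has real coefficients, does not depend on $m$ and satisfies $\chi(0)=1$. I claim that
\begin{equation}\label{eq:osc}
I_k:=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{ik\omega}\chi(e^{i\omega})}{\Psi(e^{i\omega})}\,d\omega
\quad\text{satisfies}\quad\sup_{k\ge0}|I_k|\lesssim m^{-1/2}.
\end{equation}
By (ii), it suffices to prove this with $1/\Psi$ replaced by $e^{-im\phi}$. Van der Corput's lemma (Stein, 1993, Chapter VIII, Section 1.2) states that if $\varphi$ is real and smooth with $|\varphi''|\ge\lambda$ on an interval, then $|\int e^{i\varphi}\psi|\le C\lambda^{-1/2}(\sup|\psi|+\int|\psi'|)$ on that interval, with $C$ absolute. Apply it with $\varphi=k\omega-m\phi$ and $\psi=\chi(e^{i\omega})$. Outside fixed neighborhoods of the zeros, it gives a bound of order $m^{-1/2}$. Near $\omega_s$, consider an interval on which $2^{-j-1}\le|\omega-\omega_s|\le2^{-j}$. There $|\varphi''|\gtrsim m2^{-jo_s}$ and $\sup|\psi|+\int|\psi'|\lesssim2^{-jo_s}$. Its contribution is of order at most $m^{-1/2}2^{-jo_s/2}$. Summing over $j$ proves \eqref{eq:osc}.

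\emph{Step 5: Upper bound.} Define
\[
w_i=-\frac{\Psi(0)\chi(q_i)}{q_i\Psi'(q_i)},\qquad i=1,\ldots,m.
\]
By (i) and (iii), $|w_i|\lesssim\rho^{m(\gamma-1)}/m$. The residue theorem for $z^{k-1}\chi(z)/\Psi(z)$ gives
\[
\mathbf 1\{k=0\}-\sum_iw_iq_i^k=\Psi(0)I_k,\qquad k\ge0.
\]
Take $m$ cells with hazards $1-q_i$. From each, sample $\lfloor n/(2m)\rfloor$ parents at birth and equally many childless people. Estimate $J$ by the sum of the sample gaps with weights $w_i$. A monotone path has $\sum_k|d_k|=|\delta(0)|\le1$. The absolute bias is therefore at most $\Psi(0)\sup_k|I_k|\lesssim\rho^{m\gamma}/\sqrt m$. The variance is of order at most
\[
\frac mn\sum_iw_i^2\lesssim\frac{\rho^{2m(\gamma-1)}}{n}\asymp\frac{\rho^{2m\gamma}}{m}.
\]
Together with \eqref{eq:m}, this proves (b).

Finally, substitute $y=b/\sin u$ in \eqref{eq:gamma}. This gives $\gamma=\int_0^{\arcsin b}\nu\big/\int_0^{\pi/2}\nu$, where $\nu(u)=(b^2-a^2\sin^2u)^{-1/2}$. Since $\nu$ is increasing, $\gamma\le(2/\pi)\arcsin b$.
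\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool} (Arbitrary Fertility Schedules)}\label{app:pool}

\begin{proof}
Write $g_x(f)=\Pr(F=f\mid X=x)$. For a square-summable sequence $v=(v_j)_{j\ge1}$, let $\hat v(z)=\sum_jv_jz^{j-1}$ and $(Mv)_{x,t}=\sqrt{n_x}\sum_jg_x(t+j)v_j$ for $t\in\mathbb Z$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|Mv\|^2=\frac1{2\pi}\int_{-\pi}^\pi W(\omega)|\hat v(e^{i\omega})|^2d\omega.
\end{equation}
Define the outer function
\[
O_\lambda(z)=\exp\Big\{-\frac1{4\pi}\int_{-\pi}^\pi\frac{e^{i\omega}+z}{e^{i\omega}-z}\log\{1+\lambda W(\omega)\}\,d\omega\Big\}.
\]
Both $O_\lambda$ and $1/O_\lambda$ are bounded and analytic in the disc. We have $O_\lambda(0)=G(\lambda)$ and $|O_\lambda|^2=1/(1+\lambda W)$ on the circle. The Taylor coefficients are real because $W$ is even.

\emph{Step 1: Lower bound.} Choose $\hat v(z)=z^{k-1}O_{1/\kappa}(z)/\sqrt8$. Then $v_k=G(1/\kappa)/\sqrt8$, $\|v\|^2\le1/8$ and $\|Mv\|^2\le\kappa/8$. Take two populations with $\mu_{x,t}=\frac12$, no effects from birth onward and $\delta(-j)=\pm v_j$. Both satisfy \eqref{eq:pooled}, and their targets differ by $2v_k$.

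Parents have the same outcome distribution in both. A childless respondent $i$ from group $x$ in year $t$ has mean $\frac12\pm\eta_i$, where $\eta_i=\sum_jg_x(t+j)v_j/\Pr(F>t\mid X=x)$. The expected number of such respondents is $n_x\Pr(F>t\mid X=x)$. Hence $\E\sum_i\eta_i^2\le\|Mv\|^2/\kappa\le1/8$.

Condition on the recorded fertility histories, which have the same distribution in the two populations. The squared affinity in \eqref{eq:two} is then $\prod_i(1-4\eta_i^2)\ge1-4\sum_i\eta_i^2$. Averaging over the histories, the Bayes mean squared error is at least $v_k^2/2=G(1/\kappa)^2/16$.

\emph{Step 2: Upper bound.} For any square-summable $v$, the constant term of $\hat v/O_1$ is bounded by its $L^2$ norm on the circle. By \eqref{eq:parseval},
\[
v_1^2\le G(1)^2\big(\|v\|^2+\|Mv\|^2\big).
\]
The Riesz representation theorem on the graph of $M$ gives sequences $\alpha$ and $\beta$ with $\|\alpha\|^2+\|\beta\|^2\le G(1)^2$ and $v_1=\langle\alpha,v\rangle+\langle\beta,Mv\rangle$ for all $v$. Now let $v_j=\delta(-j)$, and define
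\[
U_{x,t}=n_x^{-1/2}\sum_i\mathbf 1\{F_i>t\}(Y_{it}-\mu_{x,t}),
\]
where the sum is over the year-$t$ sample from group $x$. These variables are independent, with means $(Mv)_{x,t}$ and variances at most one. The series $\langle\beta,U\rangle$ converges in mean square. As an estimator of $v_1$, it has absolute bias at most $\|\alpha\|$ and variance at most $\|\beta\|^2$. Since $\delta(0)$ is known, $R^{\mathrm{pool}}(J)\le G(1)$. The last inequality of the theorem follows from $1+W/\kappa\le(1+W)/\kappa$.
\end{proof}

For \eqref{eq:normal}, Poisson summation bounds the modulus of the Fourier transform of a rounded normal distribution by
\[
\sum_{j\in\mathbb Z}e^{-\sigma^2(\omega+2\pi j)^2/2}\min\Big\{1,\frac{2}{|\omega+2\pi j|}\Big\}\le2e^{-\sigma^2\omega^2/2},\qquad|\omega|\le\pi,\ \sigma\ge1.
\]
Thus $W/\kappa\le e^{\ell-\sigma^2\omega^2}$. Use $\log(1+e^y)\le\max(y,0)+e^{-|y|}$ and $|\ell-u^2|\ge\sqrt\ell\,\big||u|-\sqrt\ell\big|$ with $u=\sigma\omega$. This gives
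\[
\int_{-\pi}^\pi\log(1+W/\kappa)\,d\omega\le\frac1\sigma\Big(\frac43\ell^{3/2}+4\ell^{-1/2}\Big),
\]
and \eqref{eq:normal} follows from Theorem~\ref{thm:pool}.

\end{document}
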